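# How Much Can Constraint Sampling Save in Bi-level Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed bi-level problem with $d$ lower-level variables can be written as a single-level problem with $d$ equality constraints. The SPNBO method samples these constraints one at a time to avoid forming the lower-level Hessian. We determine how many constraint evaluations any such method needs to reach an $\epsilon$-stationary point in high dimension. We fix the smoothing parameter, assume a strongly convex lower level with a jointly bounded and Lipschitz Hessian, and take the worst case over the number $m$ of hyper-parameters. Deterministic methods need $\Theta(d\epsilon^{-2})$ evaluations. Randomized methods need $\Theta(d\epsilon^{-3/2})$ when $d\ge\epsilon^{-15/2}$. This saving disappears if nothing is assumed about the hyper-parameter block of the Hessian, although that block never appears in the constraints. If the Hessian rows of the hyper-parameters can also be sampled, then $(1+o(1))(d+m)$ rows suffice at any fixed accuracy, which is asymptotically one Hessian for the entire run.

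## 1 Introduction

Bi-level optimization (BO) models hyper-parameter tuning, data re-weighting and data poisoning. Gradient-based methods differentiate the lower-level optimality condition (Pedregosa, 2016; Ghadimi & Wang, 2018) or penalize it (Mehra & Hamm, 2019). Either way, each iteration involves all $d$ coordinates of this condition.

The paper *Efficient Method for Bi-level Optimization with Non-smooth Lower-Level problem*, cited below as [SPNBO], proposes a cheaper iteration. It smooths the lower level, treats each coordinate of the optimality condition as a constraint, and samples a constant number of constraints per step. Its Theorem 1 states a rate corresponding to $\tilde O(\epsilon^{-3})$ steps on a minimax penalty. However, the dependence on $d$ is left inside variance and smoothness constants, so the rate does not tell us whether sampling saves anything.

Later complexity results do not answer this question either. Lower bounds are known for exact gradients (Chen et al., 2026), noisy gradients (Kwon et al., 2024; Pan & Yang, 2026; Wu et al., 2026) and finite sums (Zhou & Niu, 2026), but each of these oracles returns a whole vector. Hu et al. (2023) sample blocks of a lower level that splits into separate problems. Cubic regularization gives $\epsilon^{-3/2}$ rates (Bi et al., 2026; Yang et al., 2026) when the hyper-objective has a Lipschitz Hessian, which is one order of smoothness more than we assume. For our class, the bounds we know of leave a gap of a factor $d$, as Table 1 shows.

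Table 1: Number of constraint queries. A1 and A2 are Assumptions 1 and 2, and $n=d+m$.

| Reference | Class | Algorithms | Queries |
|---|---|---|---|
| Ji et al. (2021) | Smooth | Deterministic | $\tilde O(d\epsilon^{-2})$ |
| Carmon et al. (2020) | Smooth | Randomized | $\Omega(\epsilon^{-2})$ |
| This paper | A1, $d\gtrsim\log(1/\epsilon)$ | Randomized | $\Theta(d\epsilon^{-2})$ |
| This paper | A1, A2 | Deterministic | $\Theta(d\epsilon^{-2})$ |
| This paper | A1, A2, $d\ge\epsilon^{-15/2}$ | Randomized | $\Theta(d\epsilon^{-3/2})$ |
| This paper | A1, A2 | Randomized, all $n$ rows available | $n+O(n^{2/3}\epsilon^{-9})$ |

We close this gap in high dimension. Sampling rows at the current iterate can require order $d$ rows for one Hessian-vector product. We instead integrate rows along a sparse random path. Once the Hessian is known at one reference point, order $d^{2/3}$ rows suffice at fixed accuracy.

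**Contributions.**

1. We prove three lower bounds for constraint sampling. They allow arbitrary adaptive queries, memory and computation.
2. We construct a path estimator with cost of order $d^{2/3}$ and use it to attain the randomized bound in high dimension. The exponent $2/3$ is optimal for estimating increments of general bounded smooth maps.
3. We show that also sampling the hyper-parameter rows reduces the leading cost to one Hessian.

## 2 Preliminaries

### 2.1 Formulation of the constraint sampling problem

Fix the smoothing parameter $\mu$, and let $g(w,\lambda)$ be the whole smoothed lower-level objective, including the term $\exp(\lambda_1)\varphi(\tilde h(w,\mu))$ of [SPNBO]. With $z=(w,\lambda)\in\mathbb R^d\times\mathbb R^m$, the subproblem is

$$\min_z f(z)\quad s.t.\quad c(z):=\nabla_w g(z)=0.\tag{1}$$

Write $J=Dc=[H\ \ B]$, where $H=\nabla^2_{ww}g$ and $B=\nabla^2_{w\lambda}g$. Let $w^*(\lambda)=\arg\min_w g(w,\lambda)$ and $F(\lambda)=f(w^*(\lambda),\lambda)$. Unmarked norms are Euclidean or operator norms.

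**Definition 1.** A *constraint query* $(z,i)$, with $i\le d$, returns $f(z)$, $\nabla f(z)$, $\partial_i g(z)$ and $\nabla\partial_i g(z)$. An *extended query* allows any $i\le n=d+m$. An algorithm *succeeds with $N$ queries* if, on every instance, it makes at most $N$ queries and outputs $\lambda$ with $\|\nabla F(\lambda)\|\le\epsilon$ with probability at least $2/3$.

### 2.2 Examples of constraint sampling methods

1. A step of SPNBO makes $O(1)$ constraint queries, whatever its sampling distribution, momentum and adaptive matrices.
2. A step of a full penalty or implicit differentiation method can be implemented with $d$ queries for each point it visits.

## 3 Proposed Method

We first estimate an increment $\Gamma(y)-\Gamma(0)$ from partial derivatives of $\Gamma$, and then apply the estimator to (1).

### 3.1 Rounded path technique

Given a mesh $\delta>0$, write $y_i=\underline y_i+\pi_i\delta$ with $\underline y_i\in\delta\mathbb Z$ and $\pi_i\in[0,1)$. A *rounding* $\xi$ of $y$ has independent coordinates, equal to $\underline y_i+\delta$ with probability $\pi_i$ and to $\underline y_i$ otherwise.

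---

**Algorithm 1** Rounded path estimator

**Input:** $\Gamma$, $y$, $\delta$. Set $Y_1=Y_2=0$.

1. Draw a rounding $\xi$, and walk from $0$ to $\xi$ in $\|\xi\|_1/\delta$ steps of the form $\pm\delta e_i$.
2. For each step, draw a uniform point $x$ on it and add $\pm\delta\,\partial_i\Gamma(x)$ to $Y_1$, with the sign of the step.
3. Select each $i$ independently with probability $\pi_i(1-\pi_i)$. For each selected $i$:
   - draw a fresh rounding $\xi'$ and uniform points $t_-\in[\underline y_i,y_i]$, $t_+\in[y_i,\underline y_i+\delta]$;
   - add $\delta[\partial_i\Gamma(\xi'_{<i},t_+,y_{>i})-\partial_i\Gamma(\xi'_{<i},t_-,y_{>i})]$ to $Y_2$.

**Output:** $Y=Y_1-Y_2$.

---

Randomized rounding is due to Raghavan & Thompson (1987). Step 3 removes its bias by sampling the terms of a Lindeberg replacement sum. Arjevani et al. (2020) earlier estimated gradient differences by integrating stochastic Hessian-vector products along a segment.

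### 3.2 Anchored constraint sampling method

For an anchor $\bar z$, we apply Algorithm 1 to

$$\Gamma(y)=\nabla g(z+y)-\nabla g(\bar z+y),\tag{2}$$

where $y$ is supported on the coordinates that can be queried. By symmetry of the Hessian, two queries give the whole vector $\partial_i\Gamma(y)$. If $\nabla g$ is Lipschitz, then $\Gamma$ stays bounded however far the path travels. We reuse the Jacobian at the anchor, in the spirit of lazy Hessians (Doikov et al., 2023), and sample a correction to it.

---

**Algorithm 2** Anchored constraint sampling

Set $\lambda_0=0$. Use gradient descent to find $w$ with $\|w-w^*(0)\|\le\epsilon$. For $t=0,\dots,\lceil\epsilon^{-2}\rceil-1$:

1. If $\lceil\epsilon^{-1/2}\rceil$ divides $t$, set $\bar z=(\bar w,\bar\lambda)=(w,\lambda_t)$ and read $\bar c,\bar H,\bar B$ there with $d$ queries.
2. Set $w=\bar w-\bar H^{-1}(\bar c+\bar B(\lambda_t-\bar\lambda))$, $z=(w,\lambda_t)$ and $v=\bar H^{-1}\nabla_wf(z)$.
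3. Estimate $(J(z)-J(\bar z))^Tv$ by $(E_w,E_\lambda)$, using Lemma 2 below with $\eta=\epsilon$.
4. Set $\hat q_t=\nabla_\lambda f(z)-\bar B^T(v-\bar H^{-1}E_w)-E_\lambda$.
5. Set $\lambda_{t+1}=\lambda_t-\epsilon\hat q_t/\|\hat q_t\|$, with no move if $\hat q_t=0$.

**Output:** $\lambda_t$ for a uniformly random $t$.

---

## 4 Theoretical Analysis

We now state the results; all proofs are in the appendix. The assumptions are global. Hidden constants depend only on $L$, and $\epsilon$ is sufficiently small in terms of $L$.

**Assumption 1.** $f$ is $C^1$, $g$ is $C^2$ and $H\succeq I/L$. The maps $J$ and $\nabla f$ are $L$-Lipschitz. The quantities $\|J\|$, $\|\nabla_wf\|$, $\|c(0)\|$ and $F(0)-\inf F$ are at most $L$.

**Assumption 2.** The full Hessian $\nabla^2g$ is $L$-Lipschitz and has norm at most $L$.

Up to constants, Assumption 2 only adds conditions on $\nabla^2_{\lambda\lambda}g$. Under Assumption 1, the maps $w^*$ and

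$$q(z):=\nabla_\lambda f-B^TH^{-1}\nabla_wf$$

are $O(1)$-Lipschitz, and $\nabla F(\lambda)=q(w^*(\lambda),\lambda)$ by the implicit function theorem (see Ghadimi & Wang, 2018).

**Remark 1.** The stopping test of SPNBO gives $\|c\|\le\epsilon$ and $\|\nabla f+J^T\alpha\|=O(\epsilon)$ for some multiplier $\alpha$. Since $q=[-B^TH^{-1}\ \ I](\nabla f+J^T\alpha)$ and $\|w-w^*(\lambda)\|\le L\|c\|$, it implies $\|\nabla F\|=O(\epsilon)$. Our lower bounds therefore apply to that test.

**Theorem 1.** *There are absolute constants $L_0$ and $C$ such that the following hold for $L\ge L_0$.*

*(a) Under Assumption 1 alone, if $d\ge C\log(1/\epsilon)$, every randomized algorithm needs $\Omega(d\epsilon^{-2})$ constraint queries. The instances have $m=O(d\epsilon^{-2})$.*

*(b) Under Assumptions 1 and 2, if $d\ge2$, every deterministic algorithm needs $\Omega(d\epsilon^{-2})$ constraint queries. The instances have $m=O(\epsilon^{-2}\log(d/\epsilon))$.*

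*(c) Under Assumptions 1 and 2, if $d\ge\epsilon^{-3/2}$, every randomized algorithm needs $\Omega(d\epsilon^{-3/2})$ constraint queries. With extended queries it needs $\Omega(d)$. The instances have $m=O(\epsilon^{-3/2}\log d)$.*

The upper bounds rest on two lemmas. We write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

**Lemma 1.** *Let $\Gamma:\mathbb R^k\to\mathbb R^D$ be $C^1$, with $\|\Gamma\|\le A$ and each $\partial_i\Gamma$ $M$-Lipschitz. For $y\ne0$ take $\delta^3=A^2/(M^2\|y\|_1)$. Then Algorithm 1 satisfies $\mathbb EY=\Gamma(y)-\Gamma(0)$ and $\operatorname{Var}Y\le3A^2$. In expectation it evaluates at most $3(M^2\|y\|_1^4/A^2)^{1/3}$ partial derivatives.*

**Lemma 2.** *Let Assumption 2 hold, and suppose the first $k$ rows can be queried. Let $\|z-\bar z\|\le R$ and $0<\eta\le\min\{1,R\}$. With $O(k^{2/3}(R/\eta^2)^{4/3})$ expected queries one can estimate:*

*(i) $(\nabla^2g(z)-\nabla^2g(\bar z))v$ with root-mean-square error $O(\eta)$, for any $v$ of norm $O(1)$ supported on these coordinates;*

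*(ii) if $k=n$, the vector $\nabla g(z)-\nabla g(\bar z)-\nabla^2g(\bar z)(z-\bar z)$ with root-mean-square error $O(R\eta)$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $m$, a randomized algorithm succeeds with*

$$O(d\epsilon^{-3/2}+d^{2/3}\epsilon^{-4})$$

*constraint queries. Under Assumption 1 alone, a deterministic algorithm succeeds with $O(d\epsilon^{-2})$.*

**Remark 2.** The deterministic rate is standard, and it shows that Theorem 1(a) and (b) are tight. The randomized rate shows that the $d\epsilon^{-3/2}$ bound in (c) is tight for $d\ge\epsilon^{-15/2}$. In that range, randomization saves a factor of exactly $\Theta(\epsilon^{-1/2})$.

Next we allow the hyper-parameter rows to be sampled.

**Theorem 3.** *Under Assumptions 1 and 2, a randomized algorithm succeeds with $n+O(n^{2/3}\epsilon^{-9})$ extended queries.*

Finally, the exponent $2/3$ that Lemma 1 gives for unit vectors $y$ cannot be lowered.

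**Proposition 1.** *For large $k$ there is a random smooth map $\Gamma$ on $\mathbb R^k$ with the following properties. It satisfies $\Gamma(0)=0$ and $D\Gamma(0)=0$, and $\Gamma$, $D\Gamma$, $D^2\Gamma$ are bounded by an absolute constant. Every estimate of $\Gamma(\mathbf 1/\sqrt k)$ from at most $k^{2/3}/2$ adaptively chosen partial derivatives has mean squared error at least $1/10$.*

## 5 Hard Instances

The three parts of Theorem 1 use a common hyper-objective, divided between the two levels in different ways. All instances belong to the model of [SPNBO] with $\varphi=0$, so no choice of smoothing avoids them.

Chains with hidden directions come from Carmon et al. (2020). Wu et al. (2026) split a chain into a descent term and a bounded frontier term, and place the frontier in the lower level through a narrow coupling; see also Pan & Yang (2026). Our instances share this structure. What is new is how the frontier is hidden among the $d$ constraints.

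### 5.1 Setup

Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put $\chi(\tau)=1-\psi(16\tau)$. Fix a smooth compactly supported $\gamma$ with $\gamma(\tau)=\tau$ on $[-1,1]$. For a large absolute constant $r_0$ and $r\ge r_0$, let

$$T=\Big\lfloor \frac1{r\epsilon^2}\Big\rfloor,\qquad \theta(s)=4\int_0^s\psi(\tau)\Big(1-\psi\big(\tfrac{\tau}{2r}\big)\Big)d\tau .$$

Then $0\le\theta\le8r$ and $0\le\theta'\le4$, with $\theta'=4$ on $[1,r]$.

Write $\lambda=\epsilon(x_1,\dots,x_T)$ with $x_t\in\mathbb R^\ell$, and choose hidden unit vectors $u_t\in\{\pm\ell^{-1/2}\}^\ell$. Define

$$\langle x\rangle=\sqrt{1+\|x\|^2},\qquad \nu_t=\frac{x_t}{\langle x_t\rangle},\qquad s_t=u_t^Tx_t-\frac{\langle x_t\rangle}2,$$

$$\Psi_0=1,\qquad\Psi_t=\psi(s_t/r),\qquad \kappa_t=\Psi_{t-1}\,\chi\Big((\Psi_{t-1}-1)^2+\sum_{j=t}^{T-1}\Psi_j^2\Big).$$

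With $b_t=300\kappa_tu_t^T\nu_t$, the hyper-objective is

$$F=f_0-\epsilon^2\sum_{t=1}^Tb_t,\qquad f_0=\epsilon^2\sum_{t=1}^T\big(\langle x_t\rangle-\theta(s_t)\big).\tag{3}$$

Informally, $b_t$ pushes $x_t$ away from the origin along $u_t$. Then $\theta$ carries it a distance of order $r$, which switches on the next push.

**Lemma 3.** *If $s_T<0$, then $\|\nabla F(\lambda)\|\ge\epsilon/4$.*

### 5.2 Three instances

**Instance A: each constraint holds one sign.** Take $r=r_0$ and $\ell=d$. Let $a_i(\lambda)=300\epsilon^2\sqrt d\sum_t\kappa_tu_{t,i}\nu_{t,i}$ and

$$g=\tfrac12\|w\|^2-w^Ta(\lambda),\qquad f=f_0-\mathbf 1^Tw/\sqrt d.$$

**Instance B: the unqueried constraints hold the direction.** Take $r=r_0$ and $\ell=\lceil8\log(10dT^2)\rceil$. For sets $S_t\subseteq\{1,\dots,d\}$ with $|S_t|\ge d/2$, let $v_t=\sqrt d\,\mathbf 1_{S_t}/|S_t|$ and

$$g=\tfrac12\|w\|^2-\epsilon^3\sum_tb_t\,\gamma(v_t^Tw/\epsilon),\qquad f=f_0-\mathbf 1^Tw/\sqrt d.$$

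**Instance C: one constraint unlocks the upper level.** Take $r=\epsilon^{-1/2}$ and $\ell=\lceil8\log(10dT^2)\rceil$. For distinct indices $i_1,\dots,i_T\le d$, let

$$K_t(w)=\chi\Big((w_{i_t}/\epsilon-1)^2+\sum_{i\notin\{i_1,\dots,i_t\}}(w_i/\epsilon)^2\Big),$$

$$g=\tfrac12\|w\|^2-\epsilon^{3/2}\sum_t\Psi_{t-1}\gamma(w_{i_t}/\sqrt\epsilon),\qquad f=f_0-300\epsilon^2\sum_t\Psi_{t-1}K_t(w)\,u_t^T\nu_t.$$

**Lemma 4.** *Each instance has hyper-objective (3) and satisfies Assumption 1 with an absolute constant $L_0$. Instances B and C also satisfy Assumption 2 with this constant.*

### 5.3 Discussion

Instance A defeats the path estimator because $\nabla^2_{\lambda\lambda}g$ grows with $w$, so the map (2) is unbounded. Instance B defeats any predictable order of constraints.

Instance C exhibits the cost that remains. Each time $\lambda$ moves a distance of order $\sqrt\epsilon$, one new constraint becomes violated by $\epsilon$, and no other constraint indicates which one. Adapting the sampling distribution to past violations cannot help. A hyper-parameter row can reveal the index directly, which is consistent with Theorem 3.

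## 6 Conclusion

For jointly smooth problems with a strongly convex lower level and large $d$, randomized constraint sampling lowers the optimal query count from $d\epsilon^{-2}$ to $d\epsilon^{-3/2}$ and no further. Sampling the hyper-parameter rows as well leaves a leading cost of one Hessian.

These results count queries at a fixed smoothing parameter. Our algorithms store a Jacobian, and we make no running-time claim. We do not know whether the second terms in Theorems 2 and 3, or the threshold $d\ge\epsilon^{-15/2}$, are optimal.

## References

- [SPNBO] Efficient Method for Bi-level Optimization with Non-smooth Lower-Level problem. Manuscript.
- Arjevani, Carmon, Duchi, Foster, Sekhari & Sridharan (2020). Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*.
- Bi, Li, Hong & Zhang (2026). On second-order methods for bilevel optimization. arXiv:2606.20534.
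- Carmon, Duchi, Hinder & Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Chen, Ji & Zhang (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Doikov, Chayti & Jaggi (2023). Second-order optimization with lazy Hessians. *ICML*.
- Ghadimi & Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Hu, Qiu, Guo, Zhang & Yang (2023). Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. arXiv:2305.18730.
- Ji, Yang & Liang (2021). Bilevel optimization: Convergence analysis and enhanced design. *ICML*.
- Kwon, Kwon & Lyu (2024). On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101.
- Mehra & Hamm (2019). Penalty method for inversion-free deep bilevel optimization. Preprint.
- Pan & Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
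- Pedregosa (2016). Hyperparameter optimization with approximate gradient. *ICML*.
- Raghavan & Thompson (1987). Randomized rounding. *Combinatorica*.
- Wu, Zhang, Zhang, Li, Zheng, Fang, Li & Lin (2026). The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638.
- Yang, Liu, Chen & Lui (2026). Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431.
- Zhou & Niu (2026). Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.

## Appendix A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $P=\|y\|_1/\delta$. The numbers $\xi_i$ and $y_i$ never have opposite signs, so $\mathbb E|\xi_i|=|y_i|$. The walk therefore has $P$ steps on average.

Given $\xi$, the terms of $Y_1$ are independent and their means telescope to $\Gamma(\xi)-\Gamma(0)$. Each term is within $M\delta^2$ of its mean. Hence

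$$\mathbb EY_1=\mathbb E\Gamma(\xi)-\Gamma(0),\qquad\operatorname{Var}Y_1\le A^2+M^2\delta^4P.$$

Fix $i$ and $\xi_{<i}$, and put $h(t)=\Gamma(\xi_{<i},t,y_{>i})$. Then

$$\begin{aligned}\mathbb Eh(\xi_i)-h(y_i)&=\pi_i[h(\underline y_i+\delta)-h(y_i)]-(1-\pi_i)[h(y_i)-h(\underline y_i)]\\&=\pi_i(1-\pi_i)\,\delta\,\mathbb E[h'(t_+)-h'(t_-)].\end{aligned}$$

Averaging over $\xi_{<i}$ and summing over $i$ gives $\mathbb EY_2=\mathbb E\Gamma(\xi)-\Gamma(y)$. Thus $Y$ is unbiased.

We have $\pi_i(1-\pi_i)\le\operatorname{dist}(y_i,\delta\mathbb Z)/\delta\le|y_i|/\delta$, so at most $P$ indices are selected on average. The contributions of different indices are independent and have norm at most $M\delta^2$. Hence $\operatorname{Var}Y_2\le M^2\delta^4P$.

Finally, $Y_1$ and $Y_2$ are independent, $M^2\delta^4P=A^2$, and the expected cost is at most $3P$. ∎

### A.2 Proof of Lemma 2

(i) By scaling, assume $\|v\|=1$. Apply Lemma 1 to (2) with $A=LR$, $M=2L$ and $y=\eta v$. By Taylor's theorem, $\mathbb EY/\eta$ is within $L\eta$ of the target. The average of $\lceil R^2/\eta^4\rceil\le2R^2/\eta^4$ independent copies of $Y/\eta$ has variance at most $3L^2\eta^2$. Since $\|y\|_1\le\eta\sqrt k$, the expected cost is

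$$O\Big(\frac{R^2}{\eta^4}\Big(\frac{\eta^4k^2}{R^2}\Big)^{1/3}\Big)=O\big(k^{2/3}(R/\eta^2)^{4/3}\big).$$

(ii) Put $v=(z-\bar z)/R$ and $z_\tau=\bar z+\tau(z-\bar z)$, with $\tau$ uniform on $[0,1]$. The target is $R\,\mathbb E_\tau(\nabla^2g(z_\tau)-\nabla^2g(\bar z))v$. Form the same average, replacing $z$ by a fresh $z_\tau$ in each copy. The bias and cost bounds are unchanged. Each copy satisfies $\mathbb E\|Y\|^2\le3A^2+4A^2$, so the variance is still $O(\eta^2)$. Multiply by $R$. ∎

### A.3 Proof of Theorem 2

*Feasibility.* Suppose $\|\bar w-w^*(\bar\lambda)\|\le\sqrt\epsilon$, which holds at the first anchor. Until the next anchor, $\|\lambda_t-\bar\lambda\|\le\sqrt\epsilon$. So $z^*=(w^*(\lambda_t),\lambda_t)$ is within $O(\sqrt\epsilon)$ of $\bar z$, and

$$0=c(z^*)=\bar c+J(\bar z)(z^*-\bar z)+O(\epsilon).$$

Comparing with step 2 gives $\|w-w^*(\lambda_t)\|=O(\epsilon)$. The next anchor therefore has error $O(\epsilon)\le\sqrt\epsilon$, which closes the induction. In particular $\|z-\bar z\|\le R$ for a known $R=\Theta(\sqrt\epsilon)$.

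*Hypergradient.* Evaluate $H$, $B$ and $v^*=H^{-1}\nabla_wf$ at $z$. Since $H-\bar H$ and $B-\bar B$ are $O(\sqrt\epsilon)$,

$$v^*=v-\bar H^{-1}(H-\bar H)v+O(\epsilon),\qquad B^Tv^*=\bar B^Tv^*+(B-\bar B)^Tv+O(\epsilon).$$

Also $J^Tv=\nabla^2g\cdot(v,0)$, so Lemma 2(i) applies with $k=d$. It gives $\mathbb E\|\hat q_t-q(z)\|=O(\epsilon)$, and hence $\mathbb E\|\hat q_t-\nabla F(\lambda_t)\|=O(\epsilon)$.

*Descent.* Smoothness of $F$ gives

$$F(\lambda_{t+1})\le F(\lambda_t)-\epsilon\|\nabla F(\lambda_t)\|+2\epsilon\|\hat q_t-\nabla F(\lambda_t)\|+O(\epsilon^2).\tag{4}$$

Summing over $t$ shows that the output has $\mathbb E\|\nabla F\|=O(\epsilon)$.

*Cost.* Initialization costs $O(d\log(1/\epsilon))$ queries and the anchors cost $O(d\epsilon^{-3/2})$. Each of the $\lceil\epsilon^{-2}\rceil$ steps costs $O(d^{2/3}\epsilon^{-2})$ in expectation. Run the method with a small constant multiple of $\epsilon$, and stop it if the sampling cost exceeds ten times its expected bound. Markov's inequality gives success probability at least $2/3$.

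For the deterministic statement, set an anchor at every step and take $E_w=0$, $E_\lambda=0$. Then $\|z-\bar z\|=O(\epsilon)$, so $\hat q_t$ has error $O(\epsilon)$ under Assumption 1 alone. Output the iterate with the smallest $\|\hat q_t\|$. ∎

### A.4 Proof of Theorem 3

Read $\nabla g(0)$ and $\nabla^2g(0)$ with $n$ queries, and keep $\bar z=0$ throughout. Take $\lceil\epsilon^{-2}\rceil$ normalized steps of length $\epsilon$. Both $\lambda_t$ and $w^*(\lambda_t)$ then stay in known balls of radius $O(1/\epsilon)$. On these balls, use Lemma 2 with $R=\Theta(1/\epsilon)$ and $\eta=\epsilon^2$. It supplies gradients of $g$, and products of $\nabla^2g$ with bounded vectors, with root-mean-square error $O(\epsilon)$. Each costs $O(n^{2/3}\epsilon^{-20/3})$ expected queries.

At $\lambda_t$, iterate $w\leftarrow w-c(w,\lambda_t)/L$ using estimates of $c$, projecting onto the ball for $w$. The exact map is a contraction with factor $1-L^{-2}$. The root-mean-square errors thus obey $\rho_{j+1}\le(1-L^{-2})\rho_j+O(\epsilon)$, and reach $O(\epsilon)$ after $O(\log(1/\epsilon))$ iterations.

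At the resulting $z$, solve $Hv=\nabla_wf$ in the same way, projecting onto $\|v\|\le L^2$. One more product estimates $B^Tv$. This yields $\hat q_t$ with expected error $O(\epsilon)$, so (4) applies. The expected cost after the first $n$ queries is $O(n^{2/3}\epsilon^{-26/3}\log(1/\epsilon))$. Conclude by Markov's inequality as in A.3. ∎

## Appendix B Proofs of the Lower Bounds

We first record two facts. Derivatives here are taken in $x$, and $j\in\{1,2,3\}$.

**(F1)** $\|D^j\nu_t\|=O(1)$ and $\|D^j\Psi_t\|+\|D^j\kappa_t\|=O(r^{-j})$.

Indeed, $\|D^j\langle x\rangle\|=O(\langle x\rangle^{1-j})$, also for $j=4$, and $\nu_t=\nabla\langle x_t\rangle$. On the support of $\Psi_t$ we have $\|x_t\|\ge2s_t\ge r$, which gives the bound for $\Psi_t$. The vector $(\Psi_t)_t$ obeys the same bound because its entries use disjoint variables. The function $y\mapsto\chi(\|y\|^2)$ has derivatives bounded independently of dimension, so the chain rule gives the bound for $\kappa_t$.

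**(F2)** The closed supports of the $\kappa_t$ are pairwise disjoint, and so are those of the $K_t$.

Indeed, on the support of $\kappa_t$ we have $\Psi_{t-1}\ge3/4$ and $\Psi_{t'-1}\le1/4$ for $t<t'\le T$. On the support of $K_t$ we have $w_{i_t}\ge3\epsilon/4$ and $|w_i|\le\epsilon/4$ for $i\notin\{i_1,\dots,i_t\}$.

### B.1 Proof of Lemma 3

By (F1) and (F2), block $t$ of $\nabla F/\epsilon$ equals $V_t+O(1/r)$, where, dropping the index,

$$V=\Big(1+\frac{\theta'(s)}2\Big)\nu-\theta'(s)u-\frac{300\kappa}{\langle x\rangle}\big(u-(u^T\nu)\nu\big).$$

Choose $r_0\ge5$ so that the error term is at most $1/4$. Suppose $\|\nabla F\|<\epsilon/4$. Then $\|V_t\|<1/2$ for all $t$. Since $1-\|\nu\|^2=\langle x\rangle^{-2}$,

$$u^TV\le1-\theta'(s)/2-300\kappa/\langle x\rangle^3.\tag{5}$$

We claim that every block satisfies $\|x\|<5$ or $s>r$. Otherwise $\|x\|\ge5$ and $s\le r$, so $\langle x\rangle\le1.02\|x\|$ and $\|\nu\|>0.98$. There are three cases.

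- If $u^Tx\le0$, then $x^TV/\|x\|\ge\|\nu\|>1/2$.
- If $0<u^Tx\le0.8\|x\|$, the total coefficient of $\nu$ in $V$ is at least $1$. The part of $V$ orthogonal to $u$ has norm at least $0.6\|\nu\|>1/2$.
- If $u^Tx>0.8\|x\|$, then $s\ge0.29\|x\|>1$. So $\theta'(s)=4$, and (5) gives $u^TV\le-1$.

Each case contradicts $\|V\|<1/2$, which proves the claim.

Consequently $\Psi_t=0$ when $\|x_t\|<5$, and $\Psi_t=1$ otherwise. Take the largest $t\le T$ with $\Psi_{t-1}=1$. Then $\kappa_t=1$. Moreover $\|x_t\|<5$, by maximality if $t<T$ and by $s_T<0$ if $t=T$. Now (5) gives $u_t^TV_t\le1-300/26^{3/2}<-1$, a contradiction. ∎

### B.2 Proof of Lemma 4

The Hessian of $f_0$ in $\lambda$ is block diagonal with bounded blocks. By (F2), $F(0)-\inf F\le\epsilon^2(8rT+600)=O(1)$. In all three instances $\|c(0)\|\le\epsilon$.

*Instance A.* Here $H=I$ and $w^*=a(\lambda)$, which gives (3). Since $\sqrt d\,u_{t,i}=\pm1$, facts (F1) and (F2) give $\|Da\|=O(\epsilon)$ and $\|D^2a\|=O(1)$ in $\lambda$. Also $\|\nabla_wf\|=1$.

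*Instance B.* We have $\|v_t\|^2\le2$. By (F1) and (F2), the derivative of order $j$ of $g-\frac12\|w\|^2$ in $z$ is $O(\epsilon^{3-j})$. This gives strong convexity and Assumption 2. The point $w^*=\epsilon^2\sum_tb_tv_t$ solves $c=0$, because $|v_t^Tw^*|/\epsilon\le600\epsilon\le1$. The identity $\mathbf 1^Tv_t=\sqrt d$ gives (3).

*Instance C.* The summands of $g-\frac12\|w\|^2$ use disjoint variables. Since $r\epsilon=\sqrt\epsilon$, their derivatives of order $j$ in $z$ are $O(\epsilon^{(3-j)/2})$. This gives strong convexity and Assumption 2. By (F1) and (F2), $f-f_0$ has gradient $O(\epsilon)$ and Hessian $O(1)$. The solution of $c=0$ is $w^*=\epsilon\sum_t\Psi_{t-1}e_{i_t}$. Hence $\Psi_{t-1}K_t(w^*)=\kappa_t$, which gives (3). ∎

### B.3 Proof of Theorem 1

We show that with too few queries the output has $s_T<0$, with probability above $1/3$ in the randomized cases. Lemmas 3 and 4, applied with $5\epsilon$ in place of $\epsilon$, then prove the theorem. We count the output as a final query.

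Call a query *$t$-blind* if $u_j^Tx_j\le\|x_j\|/2$ for all $j\ge t$. At such a query $s_j<0$, so $\theta(s_j)$ and $\Psi_j$ vanish in a neighborhood for all $j\ge t$.

We simulate the algorithm in stages. In stage $t$ we give *truncated answers*, obtained by replacing $\theta(s_j)$ and $\Psi_j$ by $0$ for all $j\ge t$. If every query is blind for its stage, the simulation coincides with the true run. If the output also occurs by stage $T$, it has $s_T<0$. All probabilities below refer to the simulation.

**(a)** Use Instance A with independent uniform signs, and let each stage last $\lfloor d/16\rfloor$ queries. A truncated answer for constraint $i$ in stage $t$ depends only on $u_1,\dots,u_{t-1}$ and $u_{t,i}$.

Condition on the algorithm's random seed, on $u_1,\dots,u_{t-1}$, and on the entries of $u_t$ exposed so far. This determines the next query, and all other signs remain independent and uniform. By Cauchy–Schwarz, the exposed entries contribute at most $\|x_t\|/4$ to $u_t^Tx_t$. By Hoeffding's inequality, for each $j\ge t$ the unexposed entries contribute more than $\|x_j\|/4$ with probability at most $e^{-d/32}$.

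The first $T\lfloor d/16\rfloor$ queries are therefore all blind except with probability $dT^2e^{-d/32}$. This is at most $1/10$ when $d\ge C\log(1/\epsilon)$.

**(b)** Use Instance B, and let each stage last $\lfloor d/2\rfloor$ queries. In stage $t$, also omit summand $t$ of $g$. The answers then depend only on $(u_j,S_j)_{j<t}$.

When the stage ends, let $S_t$ consist of the indices not queried during it. The omitted summand does not depend on $w_i$ for $i\notin S_t$, so omitting it changed no answer. Next choose $u_t$ with $u_t^Tx_t\le\|x_t\|/2$ at every query of stages $1,\dots,t$. This is possible because a random choice fails with probability at most $dTe^{-\ell/8}<1$.

After $T$ stages, padding the run if necessary, we have one instance on which the first $T\lfloor d/2\rfloor$ queries are all blind.

**(c)** Use Instance C with uniform signs and an independent uniform sequence of distinct indices. Because the construction is run with $5\epsilon$, the hypothesis gives $d\ge2T$. Stage $t$ ends with the first *hit*, meaning a query $(w,\lambda,i)$ with $i=i_t$ or $w\in\operatorname{supp}K_t$.

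Before the hit, truncated answers depend only on $(u_j,i_j)_{j<t}$. The answer to the hit depends only on $(u_j,i_j)_{j\le t}$. So every query of stage $t$, including the hit, is independent of $u_t,\dots,u_T$. Among at most $dT$ queries, one fails to be blind with probability at most $dT^2e^{-\ell/8}\le1/10$.

Condition on the seed and on $(u_j,i_j)_{j<t}$. Then $i_t$ is uniform on at least $d/2$ values, and the queries of stage $t$ follow a fixed sequence until the hit. Each query hits for at most two values of $i_t$. One is its own index. By (F2), there is at most one further value for which $w\in\operatorname{supp}K_t$. The stage therefore ends within $d/16$ queries with probability at most $1/4$; call such a stage *short*.

If all $T$ stages end within $dT/160$ queries, at least $0.9T$ of them are short. By Markov's inequality this has probability at most $0.25/0.9<0.28$. An algorithm limited to $dT/160$ queries thus outputs a point with $s_T<0$ with probability above $0.6$.

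For extended queries, note that $g$ is locally independent of $\lambda$ at every $1$-blind query, so the extra rows are zero. Within $d/16$ queries there is a hit with probability at most $1/4$, and a loss of blindness before a hit with probability at most $1/10$. This proves the $\Omega(d)$ bound. ∎

### B.4 Proof of Proposition 1

Let $\omega\in\{0,1\}^k$ have independent entries of mean $k^{-2/3}$, and let $p_\omega$ be its law. With independent uniform signs $\sigma_\omega$, define

$$\Gamma(x)=\Big(\sigma_\omega\sqrt{p_\omega}\,\big(1-\cos(k^{1/6}\omega^Tx)\big)\Big)_{\omega\in\{0,1\}^k}.$$

Clearly $\Gamma(0)=0$, $D\Gamma(0)=0$ and $\|\Gamma\|\le2$. For a unit vector $h$, the variable $\omega^Th$ has mean at most $k^{-1/6}$ in absolute value, and fourth central moment at most $4k^{-2/3}$. Hence $\mathbb E(k^{1/6}\omega^Th)^4=O(1)$. By Cauchy–Schwarz, this bounds $D\Gamma$ and $D^2\Gamma$.

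Evaluating $\partial_i\Gamma$ reveals only signs with $\omega_i=1$, and these have total $p$-mass $k^{-2/3}$. After $k^{2/3}/2$ evaluations, signs of total mass at least $1/2$ remain conditionally uniform. At $x=\mathbf 1/\sqrt k$, the argument $k^{1/6}\omega^Tx=\|\omega\|_1/k^{1/3}$ tends to $1$ in probability. The mean squared error is therefore at least $(1/2-o(1))(1-\cos1)^2$, which exceeds $1/10$ for large $k$. ∎
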